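# Differential Privacy in Distributed Learning: Minimax Rates under Moment Conditions for Two or More Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax learning error of locally differentially private non-convex empirical risk minimization when neither the stochastic gradients nor their smoothness constants are uniformly bounded. Consider $M\ge2$ clients with $N$ samples each, model dimension $d=\Omega(\log^2(MN))$ and polynomially small $\delta$. If the gradient variation has a bounded $p$-th moment ($p\ge2$) and the losses are smooth in the $q$-th moment ($q\ge1$), the optimal expected gradient norm under $(\epsilon,\delta)$-privacy is

$$\tilde\Theta\Big(\Big(\frac{\sqrt d}{\sqrt MN\epsilon}\Big)^{\gamma}\Big),\qquad \gamma=\frac{2-2/p}{3-2/p+1/q}.$$

In particular, the optimal exponent under bounded variance and mean-squared smoothness is $2/5$. The lower bound allows full access to the local losses and unlimited computation, communication and interaction. It implies that splitting a dataset between just two clients can worsen the error by a polynomial factor.

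## 1 INTRODUCTION

In distributed learning, a server and $M$ clients jointly solve a non-convex empirical risk minimization (ERM) problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1{MN}\sum_{i=1}^M\sum_{j=1}^Nf_{ij}(x),\tag{1}$$

where $f_{ij}$ is the differentiable loss of the $j$-th sample in the dataset $\mathcal D_i$ of client $i$. If the server is not trusted, everything the clients transmit must be differentially private. This requirement is called local differential privacy (LDP), or inter-silo record-level privacy. The learning error of an output $\hat x$ is $\mathbb E\|\nabla F(\hat x)\|$, and known bounds on it are powers of

$$\alpha:=\frac{\sqrt d}{\sqrt MN\epsilon}.$$

With uniformly bounded gradients, noisy stochastic gradient descent (SGD) achieves $\tilde{\mathcal O}(\alpha^{1/2})$ (Li et al., 2022). If every loss is also smooth, variance reduction achieves $\tilde{\mathcal O}(\alpha^{2/3})$ (Arora et al., 2023; Lowy et al., 2023). With only bounded variance, clipped SGD achieves $\tilde{\mathcal O}(\alpha^{1/3})$ (Koloskova et al., 2023; Li et al., 2024). Our starting point is the work of Huang et al. (2025), whose algorithm PriSMA combines clipping and momentum. They report the error $\tilde{\mathcal O}(\alpha^{2/5})$ under bounded variance, assuming that every loss is $L$-smooth.

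These results leave two issues. First, the worst-case bound on the gradients has been removed, but a worst-case bound on their curvature remains. Non-private variance reduction needs only mean-squared smoothness.

Second, the available lower bounds do not explain these exponents. The bound of Huang et al. (2025) concerns algorithms that see only clipped gradients, and it does not involve privacy. The bounds of Arjevani et al. (2023) and Fradin et al. (2025) count oracle calls, whereas a client knows its losses completely. The lower bound of Arora et al. (2023) applies to all private algorithms, but reflects only the cost of estimating one mean. Whether $2/3$ can be improved is raised as an open question, for a single data holder, by Lowy et al. (2024).

**Contributions.** We address both issues for every number of clients $M\ge2$.

**C1)** We prove that every LDP algorithm has learning error $\tilde\Omega(\alpha^{\gamma})$. The proof shows that the clients must spend privacy budget at every stage of a long descent path, although they output a single point.

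**C2)** We design **Pri**vate **Va**riation-limited **T**racking (PriVaT), a polynomial-time first-order algorithm with learning error $\tilde{\mathcal O}(\alpha^\gamma)$. Table 1 shows special cases. The exponent $2/5$ is attainable without uniform smoothness, and is then optimal.

**C3)** We show that an untrusted server can cost much more than the familiar factor $\sqrt M$. Take polylogarithmic dimension and $p=q=2$. Two clients have optimal error $\tilde\Theta(N^{-2/5})$, while one holder of the same data achieves $\tilde{\mathcal O}(N^{-1/2})$. For $p=q=\infty$, the comparison is $N^{-2/3}$ against $N^{-1}$.

Table 1: The minimax exponent $\gamma$.

| | smooth in mean, $q=1$ | mean-squared smooth, $q=2$ | uniformly smooth, $q=\infty$ |
|---|---|---|---|
| bounded variance, $p=2$ | $1/3$ | $2/5$ | $1/2$ |
| uniformly bounded, $p=\infty$ | $1/2$ | $4/7$ | $2/3$ |

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $[K]=\{1,\dots,K\}$. For nonnegative numbers $a_{ij}$, let $\mathrm{Av}_r(a_{ij})=(\frac1{MN}\sum_{i,j}a_{ij}^r)^{1/r}$, which is the maximum if $r=\infty$. Put $\Lambda=1+\log(1/\alpha)$ and $\beta=3-2/p+1/q\ge2$, so that $\gamma=2(1-1/p)/\beta$. The symbols $\mathcal O,\Omega,\Theta$ hide factors depending on the constants $\sigma,L,\Delta$ of Section 4, and a tilde also hides logarithms. The letter $c$ denotes an absolute constant that may change between lines.

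## 2 PRELIMINARIES ON LDP

A distributed algorithm runs for finitely many rounds. Each message of a client depends on its dataset, its private randomness and all earlier messages. Messages are finite bit strings of unrestricted length. The transcript $Z$ collects all messages, including those of the server, and determines the output. Grouping the probabilities of the messages by sender gives

$$\Pr[Z=z\mid\mathcal D]=\prod_{i=1}^Ma_i(z,\mathcal D_i),\qquad a_i\in[0,1],\tag{2}$$

where the factor of the server is included in $a_1$.

**Definition 1** ($(\epsilon,\delta)$-LDP)**.** *An algorithm is $(\epsilon,\delta)$-LDP if, for all datasets $\mathcal D,\mathcal D'$ that differ in one sample of one client and all events $\mathcal E$,*

$$\Pr[Z\in\mathcal E\mid\mathcal D]\le e^\epsilon\Pr[Z\in\mathcal E\mid\mathcal D']+\delta .$$

This is the interactive form of the definition in Huang et al. (2025): the other parties may react to what a client has sent. Throughout, $0<\epsilon\le1$, $0<\delta\le1/3$ and $\alpha\le1$. We use two standard results.

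**Fact 1** (Gross, 1975)**.** *For a standard Gaussian vector $X$ and a bounded, smooth, positive function $h$,*

$$\mathbb E[h\log h]-\mathbb E[h]\log\mathbb E[h]\le\tfrac12\mathbb E\big[\|\nabla h\|^2/h\big].$$

**Fact 2** (McSherry and Talwar, 2007)**.** *Given a score of sensitivity $\varrho$ on a finite set $\mathcal X$, there is an $\epsilon$-differentially private mechanism whose output minimizes the score up to $2\varrho\log(|\mathcal X|/\zeta)/\epsilon$ with probability at least $1-\zeta$.*

## 3 ALGORITHM DEVELOPMENT

Private variance reduction adds noise to gradient differences. Without uniform smoothness, these differences must also be limited. Clipping each of them creates biases that add up along the trajectory.

PriVaT instead gives every sample a budget $C$ for the total variation of its gradient within an epoch. Let $x_1,\dots,x_b$ be the models of one epoch. Set $h_{ij}^0=0$ and

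$$h_{ij}^r=\begin{cases}\nabla f_{ij}(x_r),&\text{if }\ \|\nabla f_{ij}(x_1)\|+\sum_{l=2}^r\|\nabla f_{ij}(x_l)-\nabla f_{ij}(x_{l-1})\|\le C,\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$

A sample thus contributes its exact gradient or nothing. Let $h_i^r=\frac1N\sum_jh_{ij}^r$.

**Algorithm 1** Proposed PriVaT

*Input:* budget $C$; epoch length $b$, a power of two; step size $\eta$; tolerance $g$; noise variance $s^2$; total time $T$.

Start at $x=0$. Run at most $T$ steps, grouped into epochs of length $b$. At step $r$ of an epoch:

1. Each client $i$ computes $h_i^r$. For every dyadic interval $(r',r]\subset(0,b]$, it sends $h_i^r-h_i^{r'}$ plus independent noise $\mathcal N(0,s^2\mathbb I_d)$.
2. The server sums the messages of each client over the dyadic decomposition of $(0,r]$. It averages these sums over the clients to obtain $v$.
3. If $\|v\|\le2g$, the server stops. Otherwise it updates $x\leftarrow x-\eta v/\|v\|$.

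*Output:* the current model $x$.

Messages are rounded finely enough to change $v$ by at most $g/4$.

**Small bias and small sensitivity.** The bias of $v$ depends only on the fraction of samples currently omitted, so it does not accumulate. Each sample also has total variation at most $2C$ per epoch, whatever the epoch length. The dyadic scheme is the tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Omitting samples that exhaust a budget follows the individual filters of Feldman and Zrnic (2021).

## 4 ANALYSIS

Fix $p\in[2,\infty]$ and $q\in[1,\infty]$. Let $\mathcal P_{p,q}$ be the class of problems (1) that satisfy the following assumptions.

**Assumption 1** (Smoothness in the $q$-th moment)**.** *For all $x,x'$, $\mathrm{Av}_q(\|\nabla f_{ij}(x)-\nabla f_{ij}(x')\|)\le L\|x-x'\|$.*

**Assumption 2** (Gradient variation in the $p$-th moment)**.** *For all $x$, $\mathrm{Av}_p(\|\nabla f_{ij}(x)-\nabla F(x)\|)\le\sigma$.*

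**Assumption 3** (Initial gap)**.** *$F(0)-\inf F\le\Delta$.*

Huang et al. (2025) consider $\mathcal P_{2,\infty}$. Bounded variance with mean-squared smoothness is $\mathcal P_{2,2}$.

### 4.1 Lower Bound of LDP Algorithms

**Theorem 1** (Lower bound on $\mathcal P_{p,q}$)**.** *There is an absolute constant $c_0$ with the following property. Let $M\ge2$, $d\ge c_0\log^2(MN)$ and $\delta\le1/(3200MN^2)$. For every $(\epsilon,\delta)$-LDP algorithm, there is a problem in $\mathcal P_{p,q}$ on which*

$$\mathbb E\|\nabla F(\hat x)\|\ge\Omega\big(\alpha^\gamma/\Lambda^3\big).$$

The proof is in Appendices A and B. For $p=q=\infty$ it uses only Lipschitz, smooth losses, so it also covers algorithms that are private only on such losses.

The hard objective has a hidden valley through $K$ wells. Each well contains a pointer of $\tilde\Theta(d)$ bits to the next one, and only the last well contains approximately stationary points. A recursive schedule reuses coordinates, so the dimension grows only logarithmically with $K$.

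Half of the clients receive this objective plus a Gaussian mask, and the others receive the negative of the mask. If the two masks of one pointer are made independent, the end of the valley becomes exponentially hard to find, apart from rare privacy failures. By (2), a successful transcript must therefore reveal $\tilde\Omega(d)$ bits about the mask of every pointer. When the pointers are carried by a fraction $\omega$ of the samples, privacy allows only about $MN^2\epsilon^2\omega^2$ such bits in total.

**Comparing analytical tools.** Hidden valleys and chains are standard in oracle lower bounds (Vavasis, 1993; Carmon et al., 2020), and our schedule resembles reversible pebbling (Bennett, 1989). The use of (2) comes from communication complexity (Bar-Yossef et al., 2004). McGregor et al. (2010) connected two-party privacy to information cost. Step 4 of Lemma B.1 is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015), in a Fisher-information form also used for federated estimation (Cai et al., 2024). The new step is to force a separate privacy cost for each pointer, even though $(\epsilon,\delta)$-privacy lets a client publish arbitrarily long stable statistics.

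### 4.2 Utility-privacy Trade-off of PriVaT

**Theorem 2** (LDP guarantee)**.** *On arbitrary datasets, PriVaT is $(\epsilon,\delta)$-LDP if*

$$s^2=\frac{72\,C^2\lceil T/b\rceil(1+\log_2b)\log(1/\delta)}{N^2\epsilon^2}.\tag{4}$$

**Theorem 3** (Utility of PriVaT)**.** *With (4) and the parameters in Appendix C, on every problem in $\mathcal P_{p,q}$ PriVaT satisfies*

$$\mathbb E\|\nabla F(\hat x)\|\le\mathcal O\Big(\big(\alpha\Lambda^{3/2}\sqrt{\log(1/\delta)}\big)^{\gamma}\Big).$$

**Corollary 1** (Minimax learning error)**.** *Under the conditions of Theorem 1, the minimax learning error on $\mathcal P_{p,q}$ is $\alpha^\gamma$, up to factors polylogarithmic in $1/\alpha$ and $1/\delta$.*

### 4.3 Price of a Second Client

The next bound is a direct application of Fact 2.

**Proposition 1** (One data holder)**.** *A single holder of all $MN$ samples can achieve $\epsilon$-differential privacy and learning error $\tilde{\mathcal O}\big((d/(MN\epsilon))^{1-1/p}\big)$ on $\mathcal P_{p,q}$.*

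Take $M=2$, $\epsilon=1$, $d=\lceil c_0\log^2(2N)\rceil$ and $\delta=1/(6400N^2)$. The distributed error is $\tilde\Theta(N^{-\gamma})$, while the pooled error is $\tilde{\mathcal O}(N^{-(1-1/p)})$. Since $\gamma<1-1/p$ unless $(p,q)=(2,\infty)$, the gap is polynomial in every other case. In particular, the condition $M\ge2$ cannot be removed from Theorem 1.

## 5 CONCLUSIONS

For two or more clients, one formula gives the optimal learning error under all moment conditions with $p\ge2$ and $q\ge1$. Heavy-tailed gradients and heavy-tailed smoothness each have a polynomial cost, and no amount of computation or interaction removes it.

We have not determined the logarithmic factors, the rate for $d=o(\log^2(MN))$, or the rate for one client in high dimension. The lower bound does not apply to secure aggregation, which hides messages from the server.

---

# Appendices

## A Auxiliary construction and lemmas

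The construction has two parameters, an integer $J\ge1$ and a sufficiently large integer $m$. Put $\nu=J+n_0$ and $\lambda=n_0\nu$, where $n_0$ is a large absolute integer.

**Wells.** Define lists of wells recursively. The list $\mathcal C_0$ is one well of scale $0$, which is both its opener and its closer. The list $\mathcal C_j$ consists of an opener of scale $j$, two copies of $\mathcal C_{j-1}$, and a closer of scale $j$.

Number the wells of $\mathcal C_J$ by $1,\dots,K$, where $K=3\cdot2^J-2$. A well $k$ of scale $j$ has width $\rho_k=2^{j/2}$. Consecutive wells differ in scale by at most one. The widths in a copy of $\mathcal C_j$ sum to at most $\sum_{i\le j}2^{j-i+1}2^{i/2}\le7\cdot2^j$.

A closer $k$ of positive scale *absorbs* the set $\mathcal A_k$ consisting of its opener and the closers of its two sublists. For other wells, $\mathcal A_k=\varnothing$. Each $l<K$ is absorbed by exactly one well $l^*>l$, and we put $K^*=K$. Well $k$ *points to*

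$$\mathcal N_k=(\{k-1,k+1\}\cap[K])\cup\mathcal A_k .$$

This set has at most five elements. Their scales are within one of the scale of $k$, and only $k+1$ exceeds $k$.

**Registers.** For given $k$ and $j$, at most three wells $l$ of scale $j$ satisfy $l\le k\le l^*$. Indeed, apart from $l=K$, such a well opens the copy of $\mathcal C_j$ containing $k$, or closes a sublist of the copy of $\mathcal C_{j+1}$ containing $k$.

Hence the *windows* $[l-2,l^*+2]$ of one scale overlap at most $15$ times. By greedy coloring, we assign the wells of each scale to $15$ registers, so that wells sharing a register have disjoint windows. Each register is a copy of $\mathbb R^m$.

The model is $(t,y)$, where $t\in\mathbb R$ and $y$ lists all $15(J+1)$ registers. Let $\bar y_k$ be the content of the register of well $k$, divided by $\rho_k$.

**Depths.** Put $\rho_0=\rho_{K+1}=\rho_{K+2}=2^{J/2}$. For $0\le k\le K+2$, *phase* $k$ is the interval $[t_{k-1},t_k]$, where $t_0=0$ and $t_k-t_{k-1}=\lambda\rho_k$. Let $o(k)$ be the opener of the copy that $k$ opens or closes, and define

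$$E_k(t)=\lambda\rho_k+2(t-t_{o(k)-1}).$$

In phases $k$ and $k+1$ we have $\lambda\rho_k\le E_k\le c\lambda\rho_k^2$. If $k+1$ is an opener, let $e_k=E_k-E_{k+1}$, which is a constant in $[0,c\lambda\rho_k^2]$. Otherwise let $e_k=0$.

*Configuration* $k$ gives depth $E_k(t)$ to well $k$, depth $e_l$ to each well with $l<k<l^*$, and depth zero to the others. All configurations have the same total depth, as we check from $k-1$ to $k$. If $k$ is an opener, this is the definition of $e_{k-1}$. Otherwise write $\mathcal A_k=\{o,l,k-1\}$ with $o=o(k)$. Then

$$E_k=E_o=e_o+E_l=e_o+e_l+E_{k-1}.$$

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define smooth depths $D_l(t)$ as follows.

- For $t\le t_1$, use configuration $1$.
- In phase $k\in\{2,\dots,K\}$, mix configurations $k-1$ and $k$ with weights $1-\psi_k$ and $\psi_k$, where $\psi_k(t)=\psi\big((t-t_{k-1})/(\lambda\rho_k)\big)^\nu$.
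- For $t\ge t_K$, use configuration $K$, but decrease the slope of $D_K$ smoothly from $2$ to $0$ on $[t_K,t_K+1]$.

**Lemma A.1.** *Let $\zeta>0$ be an absolute constant and $n_0$ sufficiently large. In phase $k\in\{2,\dots,K\}$, only the wells in $\{k-1,k\}\cup\mathcal A_k$ have nonconstant depth, and their slopes sum to $2$. Moreover, $D_l'\le0$ for $l\in\mathcal A_k\setminus\{k-1\}$, and*

$$D_l'\le\zeta(1+D_l/\rho_l)\quad\text{for }l\in\{k-1,k\}.\tag{5}$$

*Inequality (5) also holds for $l=K$ and $t\ge t_K$.*

*Proof.* Only (5) needs checking. For $l=k-1$,

$$D_{k-1}'\le2(1-\psi_k)\le\frac{2D_{k-1}}{\lambda\rho_{k-1}}.$$

Likewise, $D_K'\le2\le2D_K/(\lambda\rho_K)$ for $t\ge t_K$. For $l=k$, the inequality $\psi^{\nu-1}\le2\psi^\nu+2^{1-\nu}$ gives

$$D_k'=2\psi_k+\psi_k'E_k\le\frac{c\nu}{\lambda}\cdot\frac{D_k}{\rho_k}+c\nu2^{-\nu}\rho_k .$$

Both $\nu/\lambda$ and $\nu2^{-\nu}\rho_k$ tend to zero as $n_0\to\infty$, uniformly in $J$. □

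**Objective.** Choose $W=\lceil e^{m/10}\rceil$ unit vectors $u_1,\dots,u_W\in\mathbb R^m$ at pairwise distance at least $1$. A greedy choice works, since a cap $\{\langle u,\cdot\rangle\ge1/2\}$ has measure at most $e^{-m/8}$. A *path* is $w\in[W]^K$ with $w_1=w_2=1$. Write $u^k=u_{w_k}$. Fix the following smooth functions.

- $\chi$ is nonincreasing, equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$, and is convex where $\chi\le1/2$. Hence $|\chi'|\ge\chi$ there.
- $\phi:\mathbb R^m\to\mathbb R^m$ is radial and preserves directions. Its norm is nondecreasing in the radius and equals $4$ beyond radius $5$. It is the identity up to radius $3$.
- $\Gamma$ is convex, vanishes on $[0,2]$, and has slope $1$ on $[3,\infty)$.
- $H_k(t)$ rises from $0$ to $1$ along $\psi$ in phase $k-1$, equals $1$ in phases $k$ and $k+1$, and returns to $0$ along $\psi$ in phase $k+2$.

Let $\chi_1=1$ and $\chi_k=\chi(\|\bar y_k-u^k\|)$ for $k\ge2$. Define

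$$B_k=D_k(t)+H_k(t)\sum_{l\in\mathcal N_k}\frac{\rho_l}2\big(25-\|\phi(\bar y_l)-u^l\|^2\big),$$

$$\mathcal F_w(t,y)=t+\sum_{\text{registers}}\rho\,\Gamma(\|y_{\rm reg}\|/\rho)-\sum_{k=1}^K\chi_kB_k,$$

where $\rho$ is the width belonging to the register. Note that $B_k\ge D_k\ge0$ for $k\ge2$.

**Lemma A.2.** *If $\|\nabla\mathcal F_w(t,y)\|\le1/16$, then $\|\bar y_K-u^K\|<1/4$.*

*Proof.* Suppose a register has norm at least $3\rho$. In its radial derivative, the $\chi$-factors contribute zero, the pointer terms are nonnegative, and $\Gamma$ contributes $1$. This is impossible, so $\phi$ acts as the identity on every $\bar y_l$.

Let $l\ge2$ be a well whose window contains the current phase, or let $l=K$ and $t\ge t_K$. Any other well in its register has $B=0$, and no active pointer leads to that well. If $\bar y_l\ne u^l$, the derivative of $\mathcal F_w$ in this register, along the unit vector in direction $\bar y_l-u^l$, is therefore at least

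$$\frac{B_l}{\rho_l}\big|\chi'(\|\bar y_l-u^l\|)\big|+\|\bar y_l-u^l\|\sum_{k:\,l\in\mathcal N_k}\chi_kH_k .$$

Both terms are nonnegative, so each is at most $1/16$. This has two consequences.

(a) If $l\in\mathcal N_k$ and $\chi_kH_k\ge1/2$, then $\chi_l=1$. This is trivially true for $l=1$ as well.

(b) If $\chi_l<1/2$, then $\chi_lD_l/\rho_l\le1/16$.

At most two of the $H_k'$ are nonzero at a time, and $|H_k'|\le c/(\lambda\rho_k)$. Hence

$$\Big|\partial_t\mathcal F_w-1+\sum_l\chi_lD_l'\Big|\le c/\lambda .$$

For $t\le t_1$ the sum equals $2$. In phase $k\in\{2,\dots,K\}$ we have $H_{k-1}=H_k=1$, and there are two cases.

- If $\max\{\chi_{k-1},\chi_k\}\ge1/2$, repeated use of (a) gives $\chi_l=1$ on $\{k-1,k\}\cup\mathcal A_k$. The sum again equals $2$.
- Otherwise, (b) and Lemma A.1 bound the sum above by $4\zeta$.

The bound $4\zeta$ also holds if $t\ge t_K$ and $\chi_K<1/2$. With $\zeta=1/16$ and $n_0$ large, all these cases give $|\partial_t\mathcal F_w|\ge1/2$. Thus $\chi_K\ge1/2$, which proves the claim. □

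**Linear parametrization.** A parameter $\theta$ has one *block* for each pair $(k,v)$ with *layer* $2\le k\le K$ and $v\in[W]$. The block consists of a *mark* $\mu_{kv}\in\mathbb R$ and *pointers* $\pi_{kvl}\in\mathbb R^m$ for $l\in\mathcal N_k$. Define

$$\Phi^{\rm mk}_\theta=-\sum_{k,v}\mu_{kv}\,\chi(\|\bar y_k-u_v\|)\Big[D_k+H_k\sum_{l\in\mathcal N_k}\rho_l\big(12-\tfrac12\|\phi(\bar y_l)\|^2\big)\Big],$$

$$\Phi^{\rm pt}_\theta=-\sum_{k,v}\chi(\|\bar y_k-u_v\|)\,H_k\sum_{l\in\mathcal N_k}\rho_l\langle\pi_{kvl},\phi(\bar y_l)\rangle .$$

Let $\theta(w)$ have mark $1$ and pointers $u^l$ in each block $(k,w_k)$, and vanish elsewhere. Then

$$\mathcal F_w=\mathcal F^0+\Phi^{\rm mk}_{\theta(w)}+\Phi^{\rm pt}_{\theta(w)},$$

where $\mathcal F^0=t+\sum\rho\Gamma-B_1$ does not depend on $w$.

**Lemma A.3.** *If every mark and pointer of $\theta$ has norm at most $1$, the following uniform bounds hold. In addition, $\mathcal F^0(0)-\inf\mathcal F^0\le c\lambda^2K$.*

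| | absolute value | gradient norm | Hessian norm |
|---|---|---|---|
| $\Phi^{\rm mk}_\theta$ | $c\lambda^2K$ | $c\lambda^2\sqrt K$ | $c\lambda^2$ |
| $\Phi^{\rm pt}_\theta$ | $c\sqrt K$ | $c$ | $c$ |
| $\mathcal F^0$ | not needed | $c\lambda^2\sqrt K$ | $c\lambda^2$ |

*Proof.* At any point, at most one $v$ contributes in each layer. At most $15(J+1)\le c\lambda$ layers contribute, and at most four have $H_k\ne0$.

For $i\le2$ and $k\ge2$, the $i$-th derivative of $D_k$ is at most $c\lambda\rho_k^{2-i}$. The $i$-th derivatives of the factors involving $\chi$, $\phi$ and $H_k$ are at most $c\rho_k^{-i}$. The first two rows follow from the product rule and $1\le\rho_k^2\le K$.

The same derivative bounds apply to $\mathcal F^0$. Its gap is bounded because $t-D_1(t)$ decreases for $t\le t_1$, while $|D_1|\le c\lambda K$ for $t\ge0$. □

## B Proof for the lower bound

### B.1 An information bound

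Fix $\omega,\varsigma\in(0,1]$. Draw a uniform path $w$ and an independent standard Gaussian *mask* $R$ in the parameter space. Put

$$S=\frac{\sqrt m}{100}\,\theta(w),\qquad Y^+=R+S,\qquad Y^-=-R .$$

Every block of $S$ has squared norm at most $\kappa:=6m/10^4\le0.006\log W$.

A *sample with mean $Y$* is drawn using a standard Gaussian vector $\xi$ and an independent flag $\iota\sim\mathrm{Bernoulli}(\omega)$. It contains the flag and all marks of $Y+\varsigma\xi$. If $\iota=1$, it also contains all pointers of $Y+\xi$. Its score with respect to $Y$ is $\xi/\varsigma$ on the marks and $\iota\xi$ on the pointers.

Let $M'=\lfloor M/2\rfloor$. One group of $M'$ clients receives independent samples with mean $Y^+$. Another group of $M'$ clients receives independent samples with mean $Y^-$. A remaining client receives copies of a dummy sample $\perp$.

**Lemma B.1.** *Let $m\ge c\log(MNK/\varsigma)$ for a sufficiently large $c$, and let $\delta\le1/(3200MN^2)$. If an $(\epsilon,\delta)$-LDP algorithm outputs $\hat w(Z)=w_K$ with probability at least $2/3$, then*

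$$(K-2)m\le3200\,MN^2\epsilon^2\omega^2 .$$

*Proof.* **Step 1: removing privacy failures.** Let $\mathcal D_i^{(j)}$ be $\mathcal D_i$ with sample $j$ replaced by $\perp$. Call client $i$ *regular* if

$$a_i(Z,\mathcal D_i)\le e^2a_i(Z,\mathcal D_i^{(j)})\quad\text{for all }j.$$

For fixed data and fixed $i,j$, the probability $P$ of a violation satisfies $P\le e^{\epsilon-2}P+\delta$. Thus $P\le2\delta$. Let $\mathcal E$ be the event that $\hat w(Z)=w_K$ and all clients are regular. Then $\Pr[\mathcal E]\ge2/3-2MN\delta\ge1/2$.

Regularity of a client depends only on $Z$ and on its own data. So, by (2), for arbitrary means $Y^\pm$,

$$\Pr[Z=z,\text{ all clients regular}\mid Y^+,Y^-]=U_z(Y^+)V_z(Y^-).$$

Here $U_z$ and $V_z$ are products of the factors $\mathbb E[a_i(z,\mathcal D_i)\mathbf 1\{i\text{ regular}\}]$. They are smooth, because the samples are Gaussian given their flags.

By the score formula and regularity, the derivative of one factor in any unit direction is at most $(e^2/\varsigma)\sum_j\mathbb E\,a_i(z,\mathcal D_i^{(j)})$. Multiplying by the other factors and summing over $z$ gives

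$$\sum_z\big(\|\nabla U_z\|V_z+U_z\|\nabla V_z\|\big)\le Q:=e^2MN/\varsigma\qquad\text{for all }Y^+,Y^-.\tag{6}$$

**Step 2: cutting one pointer hides the endpoint.** Fix $k\in\{2,\dots,K-1\}$. Let $X_k\in\mathbb R^m$ be the mask of the pointer from block $(k,w_k)$ to well $k+1$. Let $\Pr_k$ be the experiment in which $Y^-$ uses an independent copy of $X_k$. We claim that

$$\Pr\nolimits_k[\mathcal E]\le W^{-1/15}.\tag{7}$$

Let $\Pr_k^0$ additionally delete this pointer from $S$. The likelihood ratio of $\Pr_k$ to $\Pr_k^0$ has second moment at most $e^\kappa$, so

$$\Pr\nolimits_k[\mathcal E]\le\big(e^\kappa\Pr\nolimits_k^0[\mathcal E]\big)^{1/2}.\tag{8}$$

Under $\Pr_k^0$, condition on $w_1,\dots,w_k$ and on both means in the layers up to $k$. The *tail* $(w_{k+1},\dots,w_K)$ is still uniform. Its signal is the part of $S$ in the layers above $k$. We now add to $Y^+$ the signals of further independent tails, one at a time. The event $\mathcal E$ always refers to the original tail.

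For nonnegative $C^1$ functions $U,V$ on $[0,1]$,

$$U(1)V(0)\ge U(0)V(0)-\int_0^1\big(|U'|V+U|V'|\big).\tag{9}$$

To see this, let $\underline U,\underline V$ be their running minima. Then $U(1)V(0)\ge\underline U(1)\underline V(1)$, and $|(\underline U\,\underline V)'|\le|U'|V+U|V'|$ almost everywhere.

Condition also on all tails already present, and let $S'$ be the signal of a new tail $w'$. Apply (9) to $\tau\mapsto U_z(Y^++\tau S')$ and $\tau\mapsto V_z(Y^--\tau S')$. These arguments are exactly the current means with $R$ replaced by $R+\tau S'$. Write

$$G_{lv}(R)=\sum_z\big(\|\nabla_{lv}U_z\|V_z+U_z\|\nabla_{lv}V_z\|\big),$$

where $\nabla_{lv}$ is the gradient in block $(l,v)$. By (6) and Minkowski's inequality, $\sum_vG_{lv}^2\le Q^2$. By (9), adding $S'$ lowers the probability of $\mathcal E$ by at most

$$\sqrt\kappa\sum_{l>k}\int_0^1\mathbb E\,G_{lw'_l}(R+\tau S')\,d\tau.\tag{10}$$

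Let $\mathcal L_v$ be the density of $R+\tau S'$ given $w'_l=v$, relative to the law of $R$. Let $S''$ be an independent copy of $S'$ under the same conditioning. Two tail signals overlap only in layers where their labels agree, so

$$\mathbb E\mathcal L_v^2=\mathbb E\,e^{\tau^2\langle S',S''\rangle}\le e^\kappa(1+e^\kappa/W)^K\le e^{\kappa+1}.$$

By Cauchy–Schwarz,

$$\mathbb E\,G_{lw_l'}(R+\tau S')=\frac1W\sum_v\mathbb E[G_{lv}\mathcal L_v]\le Q\sqrt{e^{\kappa+1}/W}.$$

The assumption on $m$ therefore makes (10) at most $W^{-1/3}$.

After $r=\lceil W^{1/6}\rceil$ additions, the means are symmetric in $r+1$ independent tails. The endpoint of the original tail is shared by another tail with probability at most $r/W$. By symmetry, the probability that it is not shared and equals $\hat w(Z)$ is at most $1/(r+1)$. Hence

$$\Pr\nolimits_k^0[\mathcal E]\le\frac1{r+1}+\frac rW+rW^{-1/3}\le5W^{-1/6}.$$

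Together with (8), this proves (7).

**Step 3: each pointer costs information.** Return to the original experiment. Let $\mathcal H$ consist of $w$ and all mask coordinates other than $X_k$. Then $X_k$ is standard Gaussian and independent of $\mathcal H$. Let $\tilde Z$ equal $Z$ if all clients are regular, and a failure symbol otherwise.

Fix $\mathcal H$ and a transcript $z$ of positive probability, and take expectations over $X_k$. Given $\tilde Z=z$, the posterior density of $X_k$ relative to its prior is $f=U_zV_z/\mathbb E[U_zV_z]$. Write $\mathrm{KL}=\mathbb E[f\log f]$. Cauchy–Schwarz and Jensen's inequality give

$$\mathbb E[U_z]\,\mathbb E[V_z]\ge\big(\mathbb E\sqrt{U_zV_z}\big)^2=\mathbb E[U_zV_z]\big(\mathbb E\sqrt f\big)^2\ge\mathbb E[U_zV_z]\,e^{-\mathrm{KL}} .$$

The left side is $\Pr_k[\tilde Z=z\mid\mathcal H]$. Sum over $z$ with $\hat w(z)=w_K$ and average over $\mathcal H$. Since $\Pr[\mathcal E]\ge1/2$, another use of Jensen's inequality yields

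$$\Pr\nolimits_k[\mathcal E]\ge\mathbb E[\mathbf 1_{\mathcal E}e^{-\mathrm{KL}}]\ge\tfrac12\exp\big(-2I(X_k;\tilde Z\mid\mathcal H)\big),$$

where $I$ denotes mutual information. The variable $\tilde Z$ is determined by $Z$ and one extra bit. With (7), we obtain for large $m$

$$I(X_k;Z\mid\mathcal H)\ge\frac m{300}-\frac32\log2\ge\frac m{400}.$$

Apply Fact 1 to $X_k\mapsto\Pr[Z=z\mid w,R]$, and sum over $z$ and $k$. With $X=(X_2,\dots,X_{K-1})$ and $n=(K-2)m$, this gives

$$\frac n{400}\le\frac12\,\mathbb E\big\|\nabla_X\log\Pr[Z\mid w,R]\big\|^2.\tag{11}$$

**Step 4: privacy limits the information.** Condition on $w$ and $R$, and fix one sample $o$. Let $\Xi=\iota\xi\in\mathbb R^n$ be its score on the coordinates of $X$. Put $\Psi(Z)=\mathbb E[\Xi\mid Z]$ and $A^2=\mathbb E\|\Psi(Z)\|^2$. Let $P_o$ be the law of $Z$ given this sample, and let $P=\mathbb E_oP_o$.

The privacy inequality holds between $P_o$ and $P$ in both directions. Truncating $P_o$ pointwise to $[e^{-\epsilon}P,e^\epsilon P]$ therefore shows that

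$$|P_o-P|\le2\epsilon P+r_o,\qquad 0\le r_o\le P_o+P,\qquad\sum_zr_o(z)\le2\delta .$$

We have $\mathbb E\Xi=0$ and $\mathbb E\|\Xi\|^2\le n$. Also, $\mathbb E|\langle u,\Xi\rangle|\le\omega\|u\|$ for every fixed $u$. Using Cauchy–Schwarz for the term with $r_o$,

$$A^2=\mathbb E_o\sum_z(P_o-P)(z)\,\langle\Psi(z),\Xi\rangle\le2\epsilon\omega A+\sqrt{2\delta n}\,\sqrt{2A^2}.$$

Hence $A\le2\epsilon\omega+2\sqrt{\delta n}$.

The gradient in (11) is $\sum_i\pm\mathbb E[\sum_j\Xi_{ij}\mid Z]$, with the sign given by the group of client $i$. By (2), the datasets are independent given $Z$. The expected inner product of the terms of two different clients thus equals that of their scores, which is zero. Within a client we use the triangle inequality. Then (11) becomes

$$\frac n{400}\le\frac{MN^2}2\big(2\epsilon\omega+2\sqrt{\delta n}\big)^2\le4MN^2\epsilon^2\omega^2+\frac n{800},$$

which proves the lemma. □

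### B.2 Proof of Theorem 1

**Parameters.** Set

$$\omega=\alpha^{2/\beta}\in[\alpha,1],\qquad J=\Big\lceil\log_2\frac{c_1\Lambda\omega^2}{\alpha^2}\Big\rceil,\qquad m=\Big\lfloor\frac{d-1}{15(J+1)}\Big\rfloor,\qquad\varsigma=\frac1{c_1\lambda^2\sqrt K},$$

where $c_1$ is a large absolute constant. The losses will not depend on unused coordinates.

We have $K-2\ge2^J$ and $J+1\le c\Lambda\log c_1$. For large $c_1$, this gives

$$(K-2)m>3200\,d\omega^2/\alpha^2=3200\,MN^2\epsilon^2\omega^2.\tag{12}$$

With $c_1$ fixed, $\lambda\le c\Lambda$ and $K\le c\Lambda\omega^2/\alpha^2$. Since $\alpha\ge1/(MN)$, a large $c_0$ guarantees the condition on $m$ in Lemma B.1. It also makes $\bar n:=\omega M'N\ge\sqrt d/3$ exceed any prescribed absolute constant.

**Losses.** Let $g,\ell>0$ be chosen below. Multiply the marks and pointers of a sample by $100M/(M'\sqrt m)$, and call the result $\theta$. The loss of the sample is

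$$f(x)=g\ell\,\Big(\mathcal F^0+\Phi_\theta^{\rm mk}+\frac\iota\omega\Phi_\theta^{\rm pt}\Big)(x/\ell).$$

The dummy sample has loss $g\ell\mathcal F^0(x/\ell)$. So does any sample with an unscaled mark or pointer of norm above $5\sqrt m$.

A standard Gaussian vector of dimension at most $m$ has norm above $2\sqrt m$ with probability at most $e^{-m/2}$. By a union bound and Chebyshev's inequality, the following statements hold together with probability at least $0.9$.

- All marks and pointers of $R$ and of every $\xi$ have norm at most $2\sqrt m$. In particular, no sample is replaced.
- The numbers $n_\pm$ of flagged samples in the two groups satisfy $|n_\pm-\bar n|\le20\sqrt{\bar n}$.
- For every pointer, the sum of its noises over the flagged samples has norm at most $2\sqrt{m(n_++n_-)}$.

Call this event $\mathcal G$. On $\mathcal G$, the mask cancels exactly in the marks and approximately in the pointers. More precisely,

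$$F(x)=g\ell\big(\mathcal F^0+\Phi^{\rm mk}_{\hat\theta}+\Phi^{\rm pt}_{\hat\theta}\big)(x/\ell),$$

where $\hat\theta-\theta(w)$ has marks of size at most $c\varsigma$ and pointers of norm at most $c/\sqrt{\bar n}$. Lemma A.3 gives, for all $x$,

$$\|\nabla F(x)/g-\nabla\mathcal F_w(x/\ell)\|\le c\lambda^2\sqrt K\varsigma+c/\sqrt{\bar n}\le1/32.\tag{13}$$

**Membership in $\mathcal P_{p,q}$.** On $\mathcal G$, at most a fraction $2\omega$ of the samples is flagged. By Lemma A.3, Assumptions 1–3 hold provided that

$$c\,\frac g\ell\,\lambda^2\omega^{1/q-1}\le L,\qquad cg\big(\lambda^2\sqrt K+\omega^{1/p-1}\big)\le\sigma,\qquad cg\ell\lambda^2K\le\Delta .$$

Choose $\ell$ to give equality in the first condition, and take $g=c_2\omega^{1-1/p}/\Lambda^3$. Since $\omega^\beta=\alpha^2$,

$$g^2\lambda^4K\le g^2\lambda^4K\omega^{1/q-1}\le c\,c_2^2\,\omega^\beta/\alpha^2=c\,c_2^2 .$$

The other two conditions therefore hold for a small $c_2>0$ depending only on $\sigma,L,\Delta$.

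**Conclusion.** Suppose an algorithm has learning error at most $g/128$ on all of $\mathcal P_{p,q}$. By Markov's inequality, with probability at least $0.9\cdot\frac34>\frac23$, the event $\mathcal G$ holds and $\|\nabla F(\hat x)\|\le g/32$.

In that case, (13) and Lemma A.2 show that $u_{w_K}$ is the vector $u_v$ nearest to the component $\bar y_K$ of $\hat x/\ell$. So the transcript determines $w_K$ with probability at least $2/3$. This contradicts Lemma B.1 and (12). Finally, $g=c_2\alpha^\gamma/\Lambda^3$. □

## C Proof for PriVaT

### Proof of Theorem 2

Fix the models of an epoch. By (3), the sequence $h_{ij}^0,h_{ij}^1,\dots$ has total variation at most $C$ before the sample is omitted. It then jumps to zero by at most $C$.

Now replace one sample. The changes in the noiseless messages of one dyadic level have norms summing to at most $4C/N$. Along every transcript, the changes $\Delta_I$ of all messages therefore satisfy

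$$\sum_I\frac{\|\Delta_I\|^2}{2s^2}\le\frac{8C^2\lceil T/b\rceil(1+\log_2b)}{N^2s^2}=\varrho:=\frac{\epsilon^2}{9\log(1/\delta)} .$$

Each $\Delta_I$ is determined by earlier messages. The log-likelihood ratio of the unrounded transcripts is

$$\sum_I\frac{\|\Delta_I\|^2}{2s^2}+\sum_I\frac{\langle\Delta_I,\xi_I\rangle}{s^2},$$

where $\xi_I$ is the noise added to message $I$. The second sum is a martingale with conditionally Gaussian increments and total conditional variance at most $2\varrho$. By the exponential supermartingale bound, it exceeds $2\sqrt{\varrho\log(1/\delta)}=2\epsilon/3$ with probability at most $\delta$.

Since $\varrho\le\epsilon/3$, the log-likelihood ratio exceeds $\epsilon$ with probability at most $\delta$. This proves $(\epsilon,\delta)$-LDP, and rounding is post-processing. □

### Proof of Theorem 3

Let $G=\sigma+\sqrt{2L\Delta}$ and $\bar\alpha=c_3\alpha\Lambda^{3/2}\sqrt{\log(1/\delta)}$, where $c_3$ is a large absolute constant. By Assumption 1, $F$ is $L$-smooth. Whenever $F(x)\le F(0)$, it follows that $\|\nabla F(x)\|\le\sqrt{2L\Delta}$ and

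$$\mathrm{Av}_p(\|\nabla f_{ij}(x)\|)\le G.\tag{14}$$

If $\bar\alpha>1$, take $T=0$. Otherwise set

$$\omega=\bar\alpha^{2/\beta},\qquad C=2G\omega^{-1/p},\qquad g=4G\omega^{1-1/p},\qquad\eta=\frac g{4L},\qquad T=\lceil\omega^{2/p-2}\rceil,$$

and let $b$ be the largest power of two not exceeding $\omega^{1/q-1}$. Then $\lceil T/b\rceil\le5\omega^{2/p-1-1/q}$ and $1+\log_2b\le c\Lambda$.

**Noise.** At each step, the noise in $v$ is Gaussian with covariance at most $(1+\log_2b)s^2\mathbb I_d/M$. With probability at least $1-\alpha^3$, its norm at every step is at most

$$cs\Lambda\sqrt{d/M}\le G\bar\alpha\,\omega^{-(1+1/q)/2}=g/4 .$$

We work on this event.

**Bias.** Suppose all models so far satisfy $F(x)\le F(0)$. By (14) and Markov's inequality, at most a fraction $\omega$ of the samples have $\|\nabla f_{ij}(x_1)\|>C/2$. By Assumption 1 and Minkowski's inequality,

$$\mathrm{Av}_q\Big(\sum_{l=2}^r\|\nabla f_{ij}(x_l)-\nabla f_{ij}(x_{l-1})\|\Big)\le Lb\eta\le\frac C2\,\omega^{1/q}.$$

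So this sum also exceeds $C/2$ for at most a fraction $\omega$ of the samples. Altogether, (3) omits at most a fraction $2\omega$. Hölder's inequality and (14) bound the bias by $G(2\omega)^{1-1/p}\le g/2$. Including noise and rounding, $\|v-\nabla F(x)\|\le g$.

**Descent.** If $\|v\|>2g$, then $\langle\nabla F(x),v/\|v\|\rangle>g$. The update decreases $F$ by at least

$$\eta g-\frac{L\eta^2}2=\frac{7G^2}{2L}\,\omega^{2-2/p}\ge7\Delta\,\omega^{2-2/p}.$$

By induction, all models satisfy $F(x)\le F(0)$. Moreover, $T$ updates would contradict Assumption 3. Hence the server stops at a model with $\|\nabla F(\hat x)\|\le3g$.

Outside the noise event, $\|\nabla F(\hat x)\|\le G+L\eta T\le3G/\omega$. As $\omega\ge\alpha$, this contributes at most $3G\alpha^2\le g$ to the expectation. Therefore $\mathbb E\|\nabla F(\hat x)\|\le4g=16G\bar\alpha^\gamma$. □

## D Proof for one data holder

### Proof of Proposition 1

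Let $n=MN$, $\omega=d\log(2n)/(n\epsilon)$, $C=3\sigma\omega^{-1/p}$ and $g=\sigma\omega^{1-1/p}$. We may assume that $\omega$ is below a small constant, since otherwise the output $0$ suffices. Let $\mathrm{clip}_C$ be the projection onto the ball of radius $C$, and define

$$h(x)=\frac1n\sum_{i,j}\mathrm{clip}_C(\nabla f_{ij}(x)).$$

If $\|\nabla F(x)\|\le2\sigma$, the gradients have $p$-th moment at most $3\sigma$. Markov's and Hölder's inequalities then give $\|h(x)-\nabla F(x)\|\le3g$. If $\|\nabla F(x)\|>2\sigma$, nonexpansiveness of the projection gives $\|h(x)\|\ge\|\mathrm{clip}_C(\nabla F(x))\|-\sigma>\sigma$.

Normalized gradient descent with step length $g/L$ reaches a point with $\|\nabla F\|\le g$ within distance $2\Delta/g$ of the origin. Take a $(g/L)$-net $\mathcal X$ of this ball with $\log|\mathcal X|=\mathcal O(d\log(2n))$. Some point of $\mathcal X$ satisfies $\|h\|\le5g$.

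The score $\|h(x)\|$ has sensitivity $2C/n$. By Fact 2, with probability at least $1-n^{-3}$, the selected point satisfies

$$\|h(\hat x)\|\le5g+\mathcal O(C\omega)=\mathcal O(g)\le\sigma .$$

It follows that $\|\nabla F(\hat x)\|=\mathcal O(g)$. All gradients on the ball have norm $\mathcal O(1/g)=\mathcal O(n)$, so the same bound holds in expectation. □
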